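# Learning Query Trees: The Worst-Case Number of Examples at Fixed Recursion Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning SPARQL queries by least general generalisation often takes only a few examples. We determine how many it can take. Fix a recursion depth $d\ge2$ and the number of properties, and let the depth-$d$ neighbourhood tree of every resource have at most $M$ edges. The largest number of positive examples that can successively enlarge the learned result is then $\exp((2\pi/\sqrt{15}+o(1))\sqrt M)$ for $d=2$, and $\exp((\pi^2/15+o(1))M/\ln^{(d-2)}M)$ for $d\ge3$, where $\ln^{(k)}$ is the $k$-fold iterated logarithm. The same expressions give the worst-case number of rounds of the best deterministic learner that asks yes/no questions and receives counterexamples. With arbitrarily many properties, the exponents grow by factors of at most $\sqrt2$ and $2$, respectively. For deterministic learners that display only results of query trees, an exponent of the same order is necessary even if the target has at most $M$ triple patterns. The proofs rest on an exact extremal theorem for set families, whose answer is a number of Rogers–Ramanujan partitions.

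## 1 Introduction and Motivation

A user who cannot write a SPARQL query can usually name some of its answers. The AutoSPARQL system of Lehmann and Bühmann [13] builds on this. It unfolds each example into a tree of recursion depth $d$, computes the least general generalisation (lgg) of the positive examples, and refines the query in a dialogue. Its authors state that the dialogue is finite, and report that four to nine examples sufficed in their experiments at depth two.

The system looks only at the neighbourhoods of a few resources. A guarantee on the number of examples should therefore depend on the size $M$ of one neighbourhood tree, and not on the size of the knowledge base. Existing arguments leave a wide gap.

*Counting labelled trees* gives the upper bound $\exp(O(M\ln M))$, because only labels of the first example matter. This bound is the same for every depth.

*Chains of generalisations* can have non-elementary length [12]. However, their steps need not be caused by small examples.

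*Sample complexity bounds* show that no polynomial number of examples suffices for algorithms returning most specific queries [7]. They do not determine the growth rate.

We close this gap for every fixed depth $d\ge2$. Put

$$\varphi_2(M)=\sqrt M,\quad \gamma_2=\frac{2\pi}{\sqrt{15}},\qquad\qquad \varphi_d(M)=\frac{M}{\ln^{(d-2)}M},\quad \gamma_d=\frac{\pi^2}{15}\quad(d\ge3).$$

Our contributions are:

- an exact solution of the extremal problem on set families that underlies depth two (Theorem 1);
- a proof that, for a fixed number of properties, the worst-case number of informative examples is $\exp((\gamma_d+o(1))\varphi_d(M))$, and that no deterministic interactive learner improves the constant $\gamma_d$ (Theorem 2);
- a lower bound of $\exp(\Omega(\varphi_d(M)))$ rounds for targets with at most $M$ triple patterns, for deterministic learners that display only results of query trees (Theorem 3).

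Section 2 defines the model, and Section 3 solves the problem on set families. Section 4 derives upper bounds for all depths, Section 5 constructs matching graphs, and Section 6 combines the two. Sections 7 and 8 discuss earlier work and the scope of the results.

## 2 Query Trees and Sessions

An RDF graph $G$ is a finite set of triples $(v,p,w)$, read as edges from $v$ to $w$ labelled with a property $p$. Its nodes are resources and literals. A *subject* is a node with an outgoing edge. In asymptotic statements, the depth is fixed.

**Definition 1 (Query Tree).** The only *query* of depth $0$ is $\emptyset$. A query of depth at most $h+1$ is a finite set of *conjuncts*. A conjunct is either $(p,c)$, with $c$ a resource or literal, or $(p,Q)$, with $Q$ a query of depth at most $h$.

A node $v$ *satisfies* $(p,c)$ if $(v,p,c)\in G$. It satisfies $(p,Q)$ if some $w$ with $(v,p,w)\in G$ satisfies $Q$. It satisfies a query if it satisfies all its conjuncts. The *result* of a query is the set of subjects satisfying it.

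These are the complete query trees of [13], written as nested sets. Each conjunct, at any level, is one edge of the tree and one triple pattern.

**Definition 2 (Bounded Graph).** Let $s_0(v)=0$ and $s_{h+1}(v)=\sum_{(v,p,w)\in G}(1+s_h(w))$. Thus $s_h(v)$ counts the edges of the depth-$h$ neighbourhood tree of $v$. The graph is *$(d,M)$-bounded* if $s_d(v)\le M$ for all nodes $v$.

### 2.1 Informative Examples

For a nonempty set $E$ of subjects, let $\mathrm{lgg}(E)$ consist of all conjuncts of depth at most $d$ that every member of $E$ satisfies. Among queries of depth at most $d$ that return all of $E$, it has the least result. It therefore has the same result as the tree computed in [13].

**Definition 3 (Informative Sequence).** Subjects $v_1,\dots,v_t$ form an *informative sequence* if, for every $i\ge2$, $v_i$ does not satisfy $\mathrm{lgg}(\{v_1,\dots,v_{i-1}\})$. The greatest length of such a sequence is $\mathrm{Inf}(G)$.

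### 2.2 Sessions

**Definition 4 (Session).** A deterministic learner knows $G$, $d$ and one element of the result of a hidden target query of depth at most $d$. In each *round*, it does one of two things:

1. It asks whether a subject belongs to the target's result.
2. It displays a set of subjects. The user accepts the set if it is the target's result, and otherwise names a subject on which the two differ.

The least worst-case number of rounds until acceptance, over all learners, is $\mathrm{Rnd}(G)$.

This is Angluin's model [1], restricted to the resources of $G$. The learner's computing time is unlimited. We also write $\mathrm{VC}(G)$ for the VC dimension of the family of results of queries of depth at most $d$.

**Proposition 1.** *$\mathrm{Rnd}(G)\le \mathrm{Inf}(G)$ and $\mathrm{VC}(G)\le \mathrm{Inf}(G)$. The first bound is achieved by always displaying the result of the lgg of the known positive examples.*

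*Proof.* The displayed set is contained in the target's result. Every counterexample is therefore positive and extends an informative sequence. If this sequence ends with length $t$, there were $t-1$ counterexamples and one acceptance.

Each element of a shattered set is excluded by a query that returns all the others. A shattered set is therefore informative in any order. □

## 3 Covering Sequences of Set Families

At depth two, the essential part of an example is the list of sets of constants attached to its successors. The essential conjuncts ask for a successor carrying a given set of constants. We study this situation first.

**Definition 5 (Covering Sequence).** A *family* $B$ is a finite, possibly empty, list of finite sets. Its *weight* is $\sum_{x\in B}(|x|+1)$. It *covers* $S$ if $S\subseteq x$ for some $x\in B$. Pairs $(B_1,S_1),\dots,(B_t,S_t)$ form a *covering sequence* if no $B_i$ covers $S_i$, while $B_j$ covers $S_i$ whenever $j<i$.

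Call a partition $\mu_1\ge\dots\ge\mu_r$ *admissible* if all its parts are at least $r$. The empty partition is admissible. Let $R(m)$ count the admissible partitions with sum at most $m$.

Admissible partitions have generating function $\sum_r q^{r^2}/((1-q)\cdots(1-q^r))$. By the first Rogers–Ramanujan identity [3], those of $n$ are equinumerous with the partitions of $n$ into parts congruent to $\pm1$ modulo $5$. The logarithm of this number is asymptotic to $2\pi\sqrt{n/15}$ [14]. Hence

$$\ln R(m)=(\gamma_2+o(1))\sqrt m. \tag{1}$$

### 3.1 Separating Functions

A real function *separates* an argument $A$ from a collection of arguments if it is nonzero at $A$ and zero on the collection. We use two elementary facts.

- **(F1)** If $f_j$ separates $A_j$ from $\{A_i:i>j\}$ for every $j$, then the $f_j$ are linearly independent.
- **(F2)** For finitely many nonzero real linear forms, there is a point at which none vanishes.

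**Proposition 2.** *For every finite set $\Omega$ and every $m$, there is a space $W(m)$ of real functions on $2^\Omega$, of dimension at most $R(m)$, with the following property. If a family $B$ of subsets of $\Omega$ has weight at most $m$ and does not cover $S\subseteq\Omega$, then some member of $W(m)$ separates $S$ from the sets covered by $B$.*

*Proof.* Identify $\Omega$ with a set of real numbers. For a polynomial $g$ and a set $P\subseteq\Omega$ of size $r\ge1$, consider the divided difference

$$g[P]=\sum_{b\in P}\frac{g(b)}{\prod_{c\in P\setminus\{b\}}(b-c)}.$$

This is the coefficient of $X^{r-1}$ in the polynomial of degree less than $r$ that agrees with $g$ on $P$. Thus $\zeta_i(P)=(X^{i-1})[P]$ vanishes when $i<|P|$.

Take real numbers $\xi_P$, for $P\subseteq\Omega$, to be fixed at the end. For an admissible partition $\mu$ with $r$ parts, define

$$Z_\mu(S')=\sum_{P'\subseteq S',\ |P'|=r}\xi_{P'}\prod_{j=1}^r\zeta_{\mu_j}(P').$$

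Let $W(m)$ be spanned by the $Z_\mu$ for which $\mu$ has sum at most $m$.

Now let $B$ and $S$ be given. If $B$ is empty, the constant function $Z_\emptyset=\xi_\emptyset$ works, provided that $\xi_\emptyset\ne0$. Otherwise, choose a minimal uncovered subset $P\subseteq S$, and put $r=|P|\ge1$.

*Merging.* Assign each $x\in B$ to an element of $P\setminus x$. For $a\in P$, let $y_a$ be the union of the sets assigned to $a$. By minimality, some $x\in B$ contains $P\setminus\{a\}$, and this $x$ must be assigned to $a$. In particular, every $a$ receives a set. Therefore

$$P\setminus y_a=\{a\},\qquad \sum_{a\in P}(|y_a|+1)\le m.$$

*Multiplying.* Let $g_a(X)=\prod_{c\in y_a}(X-c)$. On sets $P'$ of size $r$, define $F_0(P')=\prod_{a\in P}g_a[P']$.

In the sum defining $g_a[P]$, exactly the term $b=a$ is nonzero. Hence $F_0(P)\ne0$. If $B$ covers $P'$, then $P'\subseteq y_a$ for some $a$, and so $F_0(P')=0$.

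On sets of size $r$, the function $g_a[\cdot]$ is a linear combination of the $\zeta_i$ with $r\le i\le|y_a|+1$. Every monomial in the expansion of $F_0$ thus corresponds to an admissible partition with $r$ parts and sum at most $m$. It follows that

$$F(S')=\sum_{P'\subseteq S',\ |P'|=r}\xi_{P'}F_0(P')$$

belongs to $W(m)$. This function vanishes on covered sets, since their subsets are covered. Its value at $S$ is a nonzero linear form in $\xi$.

There are only finitely many pairs $(B,S)$. By (F2), one choice of $\xi$ serves them all. □

### 3.2 The Exact Length

**Theorem 1.** *The greatest length of a covering sequence whose families have weight at most $m$ is exactly $R(m)$.*

*Proof.* The upper bound follows from Proposition 2 and (F1).

For the lower bound, take an admissible partition $\mu$ with $r$ parts and sum at most $m$. Put $a_j=\mu_j-j+1$, so that $a_1>\dots>a_r\ge1$. Define

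$$S_\mu=\{a_1,\dots,a_r\},\qquad x_j=\{1,\dots,a_j-1\}\cup\{a_1,\dots,a_{j-1}\},\qquad B_\mu=(x_1,\dots,x_r).$$

Different partitions give different sets $S_\mu$. Since $|x_j|+1=\mu_j$, the weight of $B_\mu$ is at most $m$. Since $a_j\notin x_j$, the family does not cover $S_\mu$.

Say that $S'$ is smaller than $S$ if the largest element of their symmetric difference lies in $S$. This is the colexicographic order. If $S'$ is smaller than $S_\mu$, and that element is $a_j$, then $S'\subseteq x_j$. Listing the pairs $(B_\mu,S_\mu)$ in decreasing order therefore gives a covering sequence. □

## 4 Upper Bounds for Every Depth

We now pass separating functions from one level of a tree to the next. Fix $G$. Let $\mathcal Q_h$ be the finite set of queries of depth at most $h$ that use only properties and nodes of $G$.

**Definition 6 (Node and List Spaces).** Let $V$ be a space of real functions on $\mathcal Q_h$.

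- $V$ is an *$(h,m)$-node space* if, whenever $s_h(v)\le m$ and $v$ does not satisfy $Q\in\mathcal Q_h$, some member of $V$ separates $Q$ from the queries satisfied by $v$.
- $V$ is an *$(h,m)$-list space* if, whenever $\sum_{i=1}^k(1+s_h(v_i))\le m$ and no $v_i$ satisfies $Q\in\mathcal Q_h$, some member of $V$ separates $Q$ from the queries satisfied by at least one $v_i$. Here $k=0$ is allowed.

For a sequence $D$ of positive integers, consider an alphabet with $D(j)$ letters of weight $j+1$ for each $j\ge0$. Let $D^*(m)$ count its multisets of total weight at most $m$.

### 4.1 Operations on Spaces

**Proposition 3.**

1. *There is a $(1,m)$-list space of dimension at most $R(2m)$. If $G$ has at most $\rho$ properties, there is one of dimension at most $2^\rho R(m)$.*
2. *An $(h,m)$-list space of dimension $L$ yields an $(h+1,m)$-node space of dimension at most $(m+1)(L+1)$.*
3. *Given $(h,j)$-node spaces of dimension at most $D(j)$ for all $j<m$, there is an $(h,m)$-list space of dimension at most $D^*(m)$.*

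*Proof.* 1.) A query in $\mathcal Q_1$ is a set of conjuncts $(p,c)$ and $(p,\emptyset)$. A node $v$ satisfies it exactly when it is contained in the set $A(v)$ of such conjuncts satisfied by $v$. Since $|A(v)|\le2s_1(v)$, the family $(A(v_1),\dots,A(v_k))$ has weight at most $2m$. Proposition 2 gives the first claim.

For the second, split a query $Q$ into its conjuncts with constants, $Q^{\rm c}$, and its remaining conjuncts, $Q^{\rm v}$. There are at most $2^\rho$ possibilities for $Q^{\rm v}$. Given $Q$ and the list, form the family of the sets $A(v_i)^{\rm c}$ for those $v_i$ that satisfy $Q^{\rm v}$. It has weight at most $m$ and does not cover $Q^{\rm c}$.

Take $F\in W(m)$ separating $Q^{\rm c}$ from the covered sets. Map $Q'$ to $F(Q'^{\rm c})$ if $Q'^{\rm v}=Q^{\rm v}$, and to zero otherwise. This function separates $Q$ as required. All such functions lie in a sum of at most $2^\rho$ copies of $W(m)$.

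2.) We first separate single conjuncts. Let $\tau$ assign distinct real numbers to all properties and all pairs $(p,c)$ over $G$. Let $\mathcal A$ be spanned by two kinds of functions on conjuncts:

- $(p,c)\mapsto g(\tau(p,c))$, extended by zero to conjuncts $(p,Q)$;
- $(p,Q)\mapsto g(\tau(p))F(Q)$, extended by zero to conjuncts $(p,c)$.

Here $g$ is a polynomial of degree at most $m$, and $F$ belongs to the list space. Thus $\dim\mathcal A\le(m+1)(L+1)$.

Suppose that $s_{h+1}(v)\le m$ and that $v$ fails a conjunct $C$. We find $f_{v,C}\in\mathcal A$ separating $C$ from the conjuncts satisfied by $v$.

If $C=(p,c)$, use the first kind. Let $g$ have as its roots exactly the numbers $\tau(p',w)$ with $(v,p',w)\in G$.

If $C=(p,Q)$, use the second kind. Let $g$ have as its roots exactly the numbers $\tau(p')$ for the properties $p'\ne p$ on edges leaving $v$. Let $F$ separate $Q$ from the queries satisfied by some $p$-successor of $v$. On a satisfied conjunct $(p',Q')$, the first factor vanishes if $p'\neq p$, and the second vanishes if $p'=p$.

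Finally, send each $f\in\mathcal A$ to the function $Q'\mapsto\sum_{C'\in Q'}\xi_{C'}f(C')$ on $\mathcal Q_{h+1}$. The image of $f_{v,C}$ vanishes on all queries satisfied by $v$. At a query containing $C$, its value is a nonzero linear form in $\xi$. By (F2), some choice of $\xi$ makes the image of $\mathcal A$ a node space.

3.) Choose a basis of each given node space. Regard the basis elements of the $(h,j)$-space as letters of weight $j+1$, and take the span of all products of total weight at most $m$.

Given $v_1,\dots,v_k$ and $Q$, choose $f_i$ in the $(h,s_h(v_i))$-space that separates $Q$ from the queries satisfied by $v_i$. The product $f_1\cdots f_k$ lies in this span and separates $Q$ as required. □

### 4.2 Growth of the Dimensions

For $h\ge2$ and $\gamma>0$, write $\gamma'=\gamma^2/4$ if $h=2$, and $\gamma'=\gamma$ if $h\ge3$. In particular, $\gamma=\gamma_h$ gives $\gamma'=\gamma_{h+1}$.

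**Proposition 4.** *Let $h\ge2$. If $\ln D(j)\le(\gamma+o(1))\varphi_h(j)$, then $\ln D^*(m)\le(\gamma'+o(1))\varphi_{h+1}(m)$.*

*Proof.* Fix $\varepsilon>0$ and put $\beta=(1+\varepsilon)\gamma'/\ln^{(h-1)}m$. We claim that, for some $\delta>0$ and all large $m$,

$$\ln D(j)-\beta j\le(1-\delta)\ln m\qquad\text{for all }j. \tag{2}$$

If $h=2$, choose $\theta>\gamma$ with $\theta^2<(1+\varepsilon)\gamma^2$. The left side of (2) is at most

$$\theta\sqrt j-\beta j+O(1)\le\frac{\theta^2}{4\beta}+O(1)=\frac{\theta^2}{(1+\varepsilon)\gamma^2}\ln m+O(1).$$

If $h\ge3$, then $\ln D(j)=o(j)$, which settles $j\le\ln m$. For $j>\ln m$, we have $\ln^{(h-2)}j\ge\ln^{(h-1)}m$, and hence $\ln D(j)\le\beta j$. This proves (2).

Put $x=e^{-(1+\varepsilon)\beta}$. The generating function for multisets gives

$$D^*(m)\,x^m\le\prod_{j<m}(1-x^{j+1})^{-D(j)}.$$

Using (2) and the inequality $-\ln(1-y)\le y/(1-x)$ for $0\le y\le x$, we obtain

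$$\ln D^*(m)\le(1+\varepsilon)\beta m+\frac{m^{1-\delta}}{(1-x)(1-e^{-\varepsilon\beta})}.$$

The first term is $(1+\varepsilon)^2\gamma'\varphi_{h+1}(m)$. The second is $O(m^{1-\delta}\ln^2m)$. Since $\varepsilon$ was arbitrary, the result follows. □

**Proposition 5.** *Fix $d\ge2$ and $\rho\ge1$. Uniformly over $(d,M)$-bounded graphs with at most $\rho$ properties,*

$$\ln\mathrm{Inf}(G)\le(\gamma_d+o(1))\varphi_d(M).$$

*Without a bound on the number of properties, this holds with $\sqrt2\gamma_2$ in place of $\gamma_2$, and with $2\gamma_d$ in place of $\gamma_d$ for $d\ge3$.*

*Proof.* By induction on $h$, we obtain $(h,m)$-node spaces of dimension at most $D_h(m)$, where $D_h$ does not depend on $G$.

*Induction Base* ($h=2$): By parts 1 and 2 of Proposition 3, we can take $D_2(m)=(m+1)(2^\rho R(m)+1)$. For unrestricted properties, we take $D_2(m)=(m+1)(R(2m)+1)$. By (1), the coefficients of $\sqrt m$ in $\ln D_2(m)$ are asymptotically $\gamma_2$ and $\sqrt2\gamma_2$.

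*Induction Step:* By parts 3 and 2, we can take $D_{h+1}(m)=(m+1)(D_h^*(m)+1)$. Proposition 4 gives the stated constants.

Now let $v_1,\dots,v_t$ be informative, and put $Q_i=\mathrm{lgg}(\{v_1,\dots,v_{i-1}\})\in\mathcal Q_d$ for $i\ge2$. The node $v_j$ fails $Q_j$ and satisfies $Q_i$ for all $i>j$. By (F1), $t-1\le D_d(M)$. □

## 5 Graphs That Require Many Examples

A long informative sequence does not by itself defeat a learner, which might search it by bisection. We need examples that each exclude just one of many targets.

**Definition 7 (System).** Let $n\ge1$ and $U=\{0,1\}^n$. An *$(h,n,m)$-system* consists of a graph, queries $Q_i$ for $i\in\{0,1\}^n$, and distinct subjects $z_*$ and $z_u$, for $u\in U$, without incoming edges. We require:

- **(S1)** The graph has one property $p$, is $(h,m)$-bounded, and has no directed walk with more than $h$ edges.
- **(S2)** Every $Q_i$ has depth exactly $h$ and at most $m$ edges.
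- **(S3)** The result of $Q_i$ is $\{z_*\}\cup\{z_u:u\in U,\ u\text{ is not a prefix of }i\}$.

A *prefix system* is defined in the same way, with $U$ the set of binary words of length at most $n$, and with one more requirement:

- **(S4)** Each $z_u$ satisfies every query, of any depth, that is satisfied by all $z_i$ with $i\in\{0,1\}^n$ extending $u$.

A system remains a system when $m$ is increased. Ordinary systems will give the sharp constants, and prefix systems will give the bound for small targets.

### 5.1 Initial Systems

**Proposition 6.**

1. *For all large $m$, there is a $(2,n,m)$-system with $n\ln2\ge(\gamma_2-o(1))\sqrt m$.*
2. *For every $n\ge1$, there is a $(1,n,2^n+1)$-prefix system.*

*Proof.* 1.) Let $\ell$ be large and put $b=\lceil\ell^{1/4}\rceil$. Divide the positive integers into consecutive blocks of length $b$. Consider the $R(\ell)$ sets $S_\mu$ from the proof of Theorem 1. Each has at most $\sqrt\ell$ elements, and these sum to at most $\ell$.

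The *profile* of $S=\{a_1>\dots>a_r\}$ is the multiset of its block numbers $\lceil a_j/b\rceil$. It is a partition of an integer at most $\ell/b+\sqrt\ell=O(\ell^{3/4})$. An integer $N$ has $\exp(O(\sqrt N))$ partitions [3], so there are $\exp(O(\ell^{3/8}))$ profiles. By (1), we can select $2^n$ nonempty sets with a common profile, where $n\ln2\ge(\gamma_2-o(1))\sqrt\ell$.

For each selected set $S=S_\mu$, enlarge its family to the sets

$$\hat x_j=\bigl(\{1,\dots,b\lceil a_j/b\rceil\}\cup S\bigr)\setminus\{a_j\},\qquad j=1,\dots,r.$$

Each set gains fewer than $b$ elements, so the weight is at most $\ell+b\sqrt\ell$. The enlarged family still does not cover $S$.

It does cover every other selected set $S'$. To see this, take the highest block in which $S$ and $S'$ differ. They have equally many elements in this block, so it contains some $a_j\in S\setminus S'$. Then $S'\subseteq\hat x_j$.

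Introduce a constant $c_a$ for each integer $a$ used. Give $z_S$ one fresh successor for each $\hat x_j$, with edges to the constants $c_a$, $a\in\hat x_j$. Give $z_*$ one fresh successor with edges to $c_1,\dots,c_\ell$. Let

$$Q_S=\{(p,\{(p,c_a):a\in S\})\}.$$

After indexing the selected sets by $\{0,1\}^n$, conditions (S1)–(S3) hold for any $m\ge\ell+b\sqrt\ell$. Given a large $m$, we can choose $\ell=(1-o(1))m$.

2.) Take constants $c_*$ and $c_i$, for $i\in\{0,1\}^n$, and put $Q_i=\{(p,c_i)\}$. Give $z_*$ edges to all constants. Give $z_u$ edges to $c_*$ and to every $c_i$ for which $i$ does not extend $u$. Conditions (S1)–(S3) are immediate.

The conjuncts satisfied by all $z_i$ with $i$ extending $u$ are $(p,\emptyset)$, $(p,c_*)$, and the $(p,c_j)$ with $j$ not extending $u$. The node $z_u$ satisfies all of them, which proves (S4). □

### 5.2 Adding a Level

**Proposition 7.** *Let $k\ge1$ and $q=\lceil\log_2k\rceil<n$. An $(h,n,m)$-system yields an $(h+1,\,k(n-q),\,k(m+1))$-system. The same holds for prefix systems.*

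*Proof.* Choose distinct words $\alpha_1,\dots,\alpha_k\in\{0,1\}^q$. Split every word $u$ of length at most $k(n-q)$ into consecutive pieces $u_1,\dots,u_k$. Pieces have length $n-q$ until the letters run out, and the remaining pieces are shorter or empty. A word $\sigma$ of full length extends $u$ exactly when $\sigma_j$ extends $u_j$ for every $j$.

Add a node $z'_*$ with the single successor $z_*$. For each index $u$ required in the new system, add a node $z'_u$ with successors $z_{\alpha_1u_1},\dots,z_{\alpha_ku_k}$. For $\sigma$ of full length, put

$$Q'_\sigma=\{(p,\ Q_{\alpha_1\sigma_1}\cup\dots\cup Q_{\alpha_k\sigma_k})\}.$$

Conditions (S1) and (S2) follow by counting edges.

For (S3), note that $z'_*$ satisfies $Q'_\sigma$. No old node does, because no walk of length $h+1$ starts there. The successor $z_{\alpha_ju_j}$ satisfies $Q_{\alpha_l\sigma_l}$ for all $l\ne j$. It satisfies $Q_{\alpha_j\sigma_j}$ exactly when $u_j$ is not a prefix of $\sigma_j$. Hence $z'_u$ satisfies $Q'_\sigma$ exactly when $u$ is not a prefix of $\sigma$.

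For (S4), it suffices to consider one conjunct satisfied by all $z'_\sigma$ with $\sigma$ extending $u$. There are two cases.

(a) The conjunct is $(p,c)$. Then, for some fixed $j$, we have $c=z_{\alpha_j\sigma_j}$ for all these $\sigma$. This forces $u_j$ to have full length, so $c$ is a successor of $z'_u$.

(b) The conjunct is $(p,Q)$. Suppose that $z'_u$ fails it. Then every $z_{\alpha_ju_j}$ fails $Q$. By (S4) for the old system, each $u_j$ has a full-length extension $\sigma_j$ such that $z_{\alpha_j\sigma_j}$ fails $Q$. The node $z'_{\sigma_1\cdots\sigma_k}$ then fails $(p,Q)$, a contradiction. □

**Proposition 8.** *Fix $d\ge2$. For all large $M$, there is a $(d,n,M)$-system with $n\ln2\ge(\gamma_d-o(1))\varphi_d(M)$. There is also a $(d,n,M)$-prefix system with $n=\Omega(\varphi_d(M))$.*

*Proof.* We use induction on the depth.

*Induction Base* (depth $2$): The first claim is Proposition 6(1). For the second, let $k$ be the largest power of two with $2k(k+1)\le M$, so that $k\ge\sqrt{M/12}$. Apply Proposition 7 with this $k$ to the system of Proposition 6(2) with $n=\log_2k+1$. The result is a $(2,k,2k(k+1))$-prefix system.

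*Induction Step:* Suppose that, for all large $m$, there are $(h,n,m)$-systems of one of the two kinds with $n\ln2\ge(\gamma-o(1))\varphi_h(m)$, where $\gamma>0$. We obtain the constant $\gamma'$ at depth $h+1$. Apply Proposition 7 with $k=\lfloor M/(m+1)\rfloor$, where $m$ is chosen below. Note that $q\ln2\le\ln M+O(1)$.

If $h=2$, take $m=\lceil(2\ln M/\gamma)^2\rceil$. Then $n\ln2\ge(2-o(1))\ln M$, so $q<n$ and

$$k(n-q)\ln2\ge(1-o(1))\frac Mm\ln M=\Bigl(\frac{\gamma^2}4-o(1)\Bigr)\frac M{\ln M}.$$

If $h\ge3$, take $m=\lceil\ln M\,(\ln\ln M)^2\rceil$. Then $\ln^{(h-2)}m\sim\ln^{(h-1)}M$ and $q=o(n)$, so

$$k(n-q)\ln2\ge(\gamma-o(1))\frac M{\ln^{(h-1)}M}.$$

These are the required bounds. □

## 6 The Length of a Session

We now combine the preceding sections.

**Theorem 2.** *Fix $d\ge2$ and $\rho\ge1$. Over all $(d,M)$-bounded RDF graphs with at most $\rho$ properties, the maximum of each of $\mathrm{Inf}(G)$, $\mathrm{Rnd}(G)$ and $\mathrm{VC}(G)$ is*

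$$\exp\bigl((\gamma_d+o(1))\,\varphi_d(M)\bigr).$$

*With arbitrarily many properties, each maximum is $\exp(\Theta(\varphi_d(M)))$. Its logarithm exceeds $\gamma_d\varphi_d(M)$ by a factor of at most $\sqrt2+o(1)$ for $d=2$, and at most $2+o(1)$ for $d\ge3$.*

*Proof.* The upper bounds follow from Propositions 1 and 5.

For the lower bounds, take the ordinary system of Proposition 8. For $J\subseteq\{0,1\}^n$, the query $Q_J=\bigcup_{i\in J}Q_i$ returns $z_j$ exactly when $j\notin J$. Hence $\mathrm{Inf}(G)\ge\mathrm{VC}(G)\ge2^n$.

In a session, give the learner $z_*$ and put one fixed index into $J$. The result of $Q_J$ is then $\{z_*\}\cup\{z_j:j\notin J\}$. Leave the membership of the other indices in $J$ undecided.

A yes/no question forces us to decide at most one index. When the learner displays a set, we decide one undecided index $j$ so that the set is wrong on $z_j$, and name $z_j$. We can do this for $2^n-1$ rounds, and all replies are correct for some target $Q_J$. Thus $\mathrm{Rnd}(G)\ge2^n$. □

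The targets $Q_J$ can be large. The next result concerns targets no larger than the bound on a single example.

**Theorem 3.** *Fix $d\ge2$. For all large $M$, there is a $(d,M)$-bounded graph with one property on which every deterministic learner that displays only results of query trees needs $\exp(\Omega(\varphi_d(M)))$ rounds in the worst case. This holds even if the target is known to have at most $M$ edges and the displayed queries may have any size and depth.*

*Proof.* Take the prefix system of Proposition 8. Delete the nodes $z_u$ with $0<|u|<n$, together with their outgoing edges. They have no incoming edges, so the other nodes satisfy the same queries as before. Let $z_\lambda$ be the node indexed by the empty word.

The possible targets are the $Q_i$. The result of $Q_i$ consists of $z_*$ and all $z_j$ with $j\in\{0,1\}^n\setminus\{i\}$. Give the learner $z_*$, and maintain a set $K$ of candidate indices, initially $\{0,1\}^n$. Reply as follows:

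1. To a question about $z_j$ with $j\in\{0,1\}^n$, answer yes and remove $j$ from $K$.
2. To any other question, give the answer common to all targets.
3. If a displayed result omits some $z_j$ with $j\in\{0,1\}^n$, name $z_j$ and remove $j$ from $K$.
4. Otherwise, the displayed result contains $z_\lambda$ by (S4). Name $z_\lambda$, which no target returns.

All replies are correct for every remaining candidate, and each round removes at most one candidate. After $2^n-1$ rounds, a candidate remains and nothing has been accepted. □

By Propositions 1 and 5, the lgg learner matches Theorem 3 up to the constant in the exponent.

## 7 Related Work

The closest lower bound is due to ten Cate, Funk, Jung and Lutz [7]. They show that an algorithm which always returns a most specific fitting $\mathcal{EL}$ query is not a sample-efficient PAC learner. Their simulation duals, which fail a given query while satisfying as much else as possible, play a role similar to that of our nodes $z_i$. Our bounds give the growth rate at each fixed depth, with matching upper bounds, and extend to interactive learners. We are not aware of an earlier determination of this rate.

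Kriegel [12] constructs non-elementary chains in the $\mathcal{EL}$ subsumption order. Proposition 5 shows that, at fixed depth, small examples can visit only subexponentially many steps of such a chain. Baader, Küsters and Molitor [4] study the size of least common subsumers, which can be exponential. Tree queries are learnable in polynomial time when the learner may construct its own data for membership questions [6, 9]. In our sessions, as in [13], questions concern existing resources.

Several of our tools are classical. The learner in Proposition 1 is the closure algorithm [10]. The adversary in Theorem 3 follows Angluin's method of approximate fingerprints [2]. Theorem 1 is a relative of Bollobás's set-pair inequality [5], and bounding a skew configuration by a dimension goes back to Lovász [16] and Frankl [8]. Monomials whose indices are at least their degree also occur in Kalai's symmetric algebraic shifting [11]. Here they arise from merging sets and taking divided differences.

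Pach, Pluhár, Pongrácz and Szabó [17] proved that, for $d\ge3$, the logarithm of the number of unlabelled rooted trees of depth $d$ with $M$ nodes is asymptotic to $(\pi^2/6)\varphi_d(M)$. Proposition 4 is an estimate of the same kind. For $d\ge3$ and a fixed number of properties, the maxima in Theorem 2 are thus the number of tree shapes raised to the power $2/5+o(1)$, although the examples may carry arbitrarily many different constants.

## 8 Discussion and Conclusions

*Consequences for AutoSPARQL:* Proposition 5 bounds the number of positive examples that change the result of the lgg, independently of the size of the knowledge base. It does not bound the number of negative answers in a dialogue consisting only of yes/no questions. The lower bounds apply to such dialogues as well, whatever strategy selects the questions.

*Small targets:* The restriction on displayed sets in Theorem 3 is necessary. Only $\exp(O(M\ln M))$ queries with at most $M$ edges and depth at most $d$ are satisfied by the first example. Displaying the majority vote of the consistent ones therefore takes $O(M\ln M)$ rounds [15]. The cost in Theorem 3 comes from having to express each hypothesis as one query tree.

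*Open constants:* We have not determined the leading constant for an unbounded number of properties, or the best constant in Theorem 3. Our bounds count rounds and make no claim about running time.

*Overall:* The small numbers of examples observed in [13] have no polynomial worst-case counterpart, even at depth two with one property. However, for every fixed depth $d\geq2$ and fixed number of properties, and for targets of unrestricted size, least general generalisation already attains the best possible leading term in the exponent.

## References

1. D. Angluin. Queries and concept learning. *Machine Learning*, 2:319–342, 1988.
2. D. Angluin. Negative results for equivalence queries. *Machine Learning*, 5:121–150, 1990.
3. G. E. Andrews. *The Theory of Partitions*. Addison-Wesley, 1976.
4. F. Baader, R. Küsters, and R. Molitor. Computing least common subsumers in description logics with existential restrictions. In *IJCAI*, 1999.
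5. B. Bollobás. On generalized graphs. *Acta Math. Acad. Sci. Hungar.*, 16:447–452, 1965.
6. B. ten Cate and V. Dalmau. Conjunctive queries: Unique characterizations and exact learnability. In *ICDT*, 2021.
7. B. ten Cate, M. Funk, J. C. Jung, and C. Lutz. SAT-based PAC learning of description logic concepts. In *IJCAI*, 2023. arXiv:2305.08511.
8. P. Frankl. An extremal problem for two families of sets. *European J. Combin.*, 3:125–127, 1982.
9. M. Funk, J. C. Jung, and C. Lutz. Actively learning concepts and conjunctive queries under $\mathcal{EL}^r$-ontologies. In *IJCAI*, 2021.
10. D. Helmbold, R. Sloan, and M. K. Warmuth. Learning nested differences of intersection-closed concept classes. *Machine Learning*, 5:165–196, 1990.
11. G. Kalai. Algebraic shifting. In *Computational Commutative Algebra and Combinatorics*, Adv. Stud. Pure Math. 33, 2002.
12. F. Kriegel. Navigating the $\mathcal{EL}$ subsumption hierarchy. In *International Workshop on Description Logics*, 2021.
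13. J. Lehmann and L. Bühmann. AutoSPARQL: Let users query your knowledge base. In *ESWC*, 2011.
14. J. Lehner. A partition function connected with the modulus five. *Duke Math. J.*, 8:631–655, 1941.
15. N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.
16. L. Lovász. Flats in matroids and geometric graphs. In *Combinatorial Surveys*, pages 45–86. Academic Press, 1977.
17. P. P. Pach, G. Pluhár, A. Pongrácz, and C. Szabó. The number of rooted trees of given depth. *Electron. J. Combin.*, 20(2):P38, 2013.
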